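\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\gsym}{\mathcal{G}_N^{\mathrm{sym}}}
\newcommand{\Haar}{\mathcal{H}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Haf}{\operatorname{Haf}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

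\begin{document}

\title[A short proof of hiding for Gaussian boson sampling]{A short proof of hiding for Gaussian boson sampling with any number of equally squeezed modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U_{NK}$ be an $N\times K$ corner of an $M\times M$ Haar unitary, where $N\le K\le M$. The hiding theorem of Shou, Gorshkov, Galitski, and Miller says that $MK^{-1/2}U_{NK}U_{NK}^T$ is within total variation distance $O(N/\sqrt K)$ of a complex symmetric Gaussian matrix with independent upper triangular entries. We give a short, self-contained proof, which yields the stronger bound $15N^2/K$. After polarizing the symmetric product, we reduce the problem to the Gaussian approximation of a square corner of a Haar unitary, which we prove by a direct entropy calculation. The argument needs no concentration inequality or Weingarten calculus, and it does not assume the case $K=M$.
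\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling (GBS) \cite{hamilton}, squeezed light passes through an $M$-mode interferometer with unitary matrix $U$, and the photons leaving each mode are counted. Suppose that $K$ inputs carry squeezed vacuum with a common parameter $s>0$ and that the others are empty. An outcome $\mathbf n\in\{0,1\}^M$ with an even number $N$ of photons then has probability
\[
\frac{\tanh^N s}{\cosh^K s}\,\bigl|\Haf(U_{\mathbf n,K}U_{\mathbf n,K}^T)\bigr|^2 .
\]
Here $\Haf$ is the hafnian, and $U_{\mathbf n,K}$ is the $N\times K$ block of $U$ selected by the occupied outputs and the squeezed inputs.

Following Aaronson and Arkhipov \cite{aa}, the case for classical hardness of approximate GBS has two ingredients. One is the conjectured average-case hardness of estimating hafnians of Gaussian-type matrices. The other is \emph{hiding}: for Haar random $U$, the matrix inside the hafnian should be statistically indistinguishable from such a Gaussian-type matrix. Shou, Gorshkov, Galitski, and Miller \cite{sggm} established hiding for general $K$. The purpose of this paper is to give a simpler proof of their theorem.

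\subsection{Preliminaries}

The total variation distance (TVD) of two random elements is $\dtv(Y,Y')=\sup_E|\mathbf P[Y\in E]-\mathbf P[Y'\in E]|$. Besides the triangle inequality, we use three standard facts.
\begin{itemize}
\item \emph{Data processing.} If $\xi$ is independent of $Y$ and of $Y'$, then $\dtv(F(\xi,Y),F(\xi,Y'))\le\dtv(Y,Y')$ for every measurable $F$.
\item \emph{Conditioning.} $\dtv(Y,Y')$ is at most the expected TVD between the conditional laws of $Y$ and $Y'$ given a common random element $\xi$.
\item \emph{Pinsker's inequality.} If $Y,Y'$ have densities $f,g$, then $\dtv(Y,Y')^2\le\frac12\dkl(f\|g)$, where $\dkl(f\|g)=\int f\log(f/g)$.
\end{itemize}

We write $\Haar_m$ for Haar measure on the $m\times m$ unitary group, and $U_{NL}$ for the upper left $N\times L$ corner of $U$. The $N\times N$ identity is $I$, and $\|\cdot\|_\hs$ is the Hilbert--Schmidt norm. The Gaussian ensembles are as follows.
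\begin{itemize}
\item $\CN(0,v)$ is the law on $\C$ with density $(\pi v)^{-1}e^{-|z|^2/v}$.
\item $G_{NL}$ is an $N\times L$ matrix of iid $\CN(0,1)$ entries, and $G=G_{NN}$.
\item $\gsym$ is the law of $\Gb=\sym(G)$, where $\sym(Y):=(Y+Y^T)/\sqrt2$. The entries $\Gb_{ij}$ with $i\le j$ are independent, with law $\CN(0,1)$ for $i<j$ and $\CN(0,2)$ for $i=j$.
\end{itemize}
The laws of $G$ and $\Gb$ are invariant under $Y\mapsto VYV^T$ for unitary $V$. On the space of symmetric matrices, $\Gb$ has density proportional to $e^{-\|Y\|_\hs^2/2}$.

The hiding conjecture \cite{deshpande}, in the form considered in \cite{smg,sggm}, is the following.

\begin{conj}[hiding]\label{conj:hiding}
There are polynomials $p,r$ such that, whenever $N\le K\le M$, $\delta>0$, and $M\ge p(N)/r(\delta)$, the matrix $MK^{-1/2}U_{NK}U_{NK}^T$ with $U\sim\Haar_M$ is within TVD $O(\delta)$ of $\Gb$ or of $G_{NK}G_{NK}^T/\sqrt K$.
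\end{conj}

Shou, Miller, and Galitski \cite{smg} treated $NK=o(M)$ and $K=M$. For $K=M$ they used the density of a corner of the circular orthogonal ensemble (COE), together with Weingarten calculus. The conjecture was completed by \cite[Theorem 1.1]{sggm}, which bounds the distance to $\Gb$ by $O(N/\sqrt K)$. That proof starts from the $K=M$ theorem. It then controls a Gaussian mixture using a $\chi^2$-divergence formula, the matrix beta density, and two applications of the Bakry--\'Emery criterion.

Zhao \cite[Theorem 2.1]{zhao} later bounded the distance to $G_{NK}G_{NK}^T/\sqrt K$ by $615172\,N^2/M$, uniformly in $K$. That argument uses a recursion in $M$, commutation of congruence kernels, and higher order estimates on COE scores. Applying this bound in dimensions $M$ and $K$, and adding the $K=M$ theorem, gives a second route to \cite[Theorem 1.1]{sggm}.

\subsection{Main results}

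We prove \cite[Theorem 1.1]{sggm} without using any of these results. The proof also gives a better rate and an explicit constant.

\begin{thm}[hiding]\label{thm:hiding}
Let $1\le N\le K\le M$, $U\sim\Haar_M$, and $\Gb\sim\gsym$. Then
\begin{equation}\label{eqn:main}
\dtv\bigl(MK^{-1/2}U_{NK}U_{NK}^T,\Gb\bigr)\le\min\Bigl\{1,\frac{15N^2}{K}\Bigr\}\le\frac{4N}{\sqrt K}.
\end{equation}
\end{thm}

As in \cite{sggm}, this leads to a comparison of the two Gaussian ensembles and to Conjecture~\ref{conj:hiding}.

\begin{thm}[the product ensemble]\label{thm:ggt}
Let $1\le N\le K$.
\begin{enumerate}[(i)]
\item $\dtv(G_{NK}G_{NK}^T/\sqrt K,\Gb)\le15N^2/K$.
\item If $\delta>0$, $M\ge\max\{K,N^4/\delta^3\}$, and $U\sim\Haar_M$, then
\[
\dtv\bigl(MK^{-1/2}U_{NK}U_{NK}^T,\,G_{NK}G_{NK}^T/\sqrt K\bigr)\le30\delta .
\]
\end{enumerate}
\end{thm}

Part (i) sharpens \cite[Theorem 1.2]{sggm}. Part (ii) has worse exponents than Zhao's theorem, and is included to make the proof of the conjecture complete. We do not revisit the complexity reduction of \cite{sggm}, in which \eqref{eqn:main} can be used in place of the original bound.

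\begin{rmk}[sources of the ideas]
Several ingredients of the proof are known.
\begin{enumerate}[(i)]
\item The polarization \eqref{eqn:polar} expresses the familiar fact that two equally squeezed modes are equivalent, up to a beamsplitter and phases, to a two-mode squeezed state. Such states underlie bipartite GBS \cite{grier}.
\item Lemma~\ref{lem:haar} is a standard consequence of Haar invariance. Versions of it appear in \cite[Lemma 2.2]{sggm} and \cite[Lemma 6.1]{zhao}.
\item Lemma~\ref{lem:corner} is a quantitative form of hiding for Fock boson sampling \cite{aa}. Its proof follows the relative entropy method of Jiang and Ma \cite{jiangma}, and the density derived along the way is classical. The method was applied to unitary corners in \cite{smg} and in \cite{zhao}, which already has the rate $N^2/m$ for square corners.
\item Li and Woodruff \cite{liwoodruff} exchanged Gaussian matrices with corners of Haar matrices in order to study products of Gaussian matrices. Lemma~\ref{lem:gram}(ii) uses the same device.
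\end{enumerate}
The new step is the comparison \eqref{eqn:Z2}--\eqref{eqn:key}, which brings the symmetric product within reach of this one-sided device.
\end{rmk}

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:even} contains the main argument, which proves hiding for even $K$.
\item Section~\ref{sec:odd} handles odd $K$ by removing one column, and so finishes Theorem~\ref{thm:hiding}.
\item Section~\ref{sec:ggt} deduces Theorem~\ref{thm:ggt}.
\end{itemize}
Throughout, $Z:=MK^{-1/2}U_{NK}U_{NK}^T$. Newly introduced Haar and Gaussian matrices are independent of everything defined before them.

\section{Proof of TVD hiding for even \texorpdfstring{$K$}{K}}\label{sec:even}

\begin{prop}[hiding for even $K$]\label{prop:even}
If $K$ is even and $8N\le K\le M$, then $\dtv(Z,\Gb)\le10N^2/K$.
\end{prop}

Here is the idea. After a change of basis, $Z$ is bilinear in the two halves of $U_{NK}$. Given the first half, it is nearly Gaussian, with a covariance that is a quadratic function of the normalized Gram matrix $S$ of that half. We expand this covariance around $S=I$. The quadratic term is small enough to discard. What remains is exactly the covariance of a noisy, symmetrized copy of $S^{1/2}G$. Finally, $S^{1/2}G$ is close to $G$, because multiplication by $S^{1/2}$ turns one rescaled Haar corner into another.

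We first collect the facts we need about Haar matrices.

\begin{lem}\label{lem:haar}
Let $U\sim\Haar_m$. In the top $N$ rows of $U$, let $C$ be the block formed by $q\ge N$ specified columns, and let $A$ be the block formed by the other columns. Then, with $W\sim\Haar_q$,
\[
(A,C)\eqd\bigl(A,(I-AA^\dagger)^{1/2}W_{Nq}\bigr).
\]
\end{lem}

\begin{proof}
Haar invariance gives $(A,C)\eqd(A,CW)$, and orthonormality of the rows gives $CC^\dagger=I-AA^\dagger$. Fix $U$. By the singular value decomposition, $C=(CC^\dagger)^{1/2}(I\;\;0)\,\Xi$ for some $q\times q$ unitary $\Xi$, and $\Xi W\eqd W$.
\end{proof}

\begin{lem}[Haar corners]\label{lem:corner}
If $U\sim\Haar_m$ and $m\ge2(N+L)$, then
\[
\dtv(\sqrt m\,U_{NL},G_{NL})\le\frac{(N+L)\sqrt{NL}}{\sqrt2\,m}.
\]
In particular, $\dtv(\sqrt m\,U_{NN},G)\le\sqrt2N^2/m$ for $m\ge4N$.
\end{lem}

The proof is a direct calculation, given in Section~\ref{subsec:corner}.

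\begin{lem}[the Gram matrix]\label{lem:gram}
Let $4N\le k<M$, $U\sim\Haar_M$, $\alpha=k/M$, and $S=\alpha^{-1}U_{Nk}U_{Nk}^\dagger$. Then
\begin{enumerate}[(i)]
\item $\E\|S-I\|_\hs^2\le N^2/k$;
\item $\dtv(S^{1/2}G,G)\le\sqrt2N^2(1/k+1/M)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The matrix $\alpha S$ is a corner of the projection $\Pi$ onto the span of the first $k$ columns of $U$. The entry $\Pi_{11}\sim\Beta(k,M-k)$ has mean $\alpha$ and variance $\alpha(1-\alpha)/(M+1)\le\alpha/M$. Since $\sum_j|\Pi_{1j}|^2=\Pi_{11}$, permutation invariance gives
\[
\E|\Pi_{12}|^2=\frac{\E\Pi_{11}-\E\Pi_{11}^2}{M-1}\le\frac{\alpha(1-\alpha)}{M-1}\le\frac{\alpha}{M}.
\]
Hence each entry of $S-I$ has second moment at most $1/(\alpha M)=1/k$.

(ii) Lemma~\ref{lem:haar} with $C=U_{Nk}$ gives $U_{Nk}\eqd(\alpha S)^{1/2}W_{Nk}$, where $W\sim\Haar_k$ is independent of $S$. Keeping the first $N$ columns, we get
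\[
\sqrt M\,U_{NN}\eqd S^{1/2}\sqrt k\,W_{NN}.
\]
By data processing and the triangle inequality,
\[
\dtv(S^{1/2}G,G)\le\dtv(G,\sqrt k\,W_{NN})+\dtv(\sqrt M\,U_{NN},G).
\]
Now apply Lemma~\ref{lem:corner} to both terms.
\end{proof}

We also need to compare Gaussians with independent entries. For a symmetric array $a=(a_{ij})$ of nonnegative numbers, let $\Gb_a$ be the matrix with entries $\sqrt{a_{ij}}\,\Gb_{ij}$.

\begin{lem}[change of variances]\label{lem:var}
If $a_{ij}\ge0$ and $b_{ij}>0$ for all $i,j$, then
\[
\dtv(\Gb_a,\Gb_b)^2\le\sum_{i\le j}\Bigl(\frac{a_{ij}-b_{ij}}{a_{ij}+b_{ij}}\Bigr)^2 .
\]
\end{lem}

\begin{proof}
Call the summands $x_{ij}\in[0,1]$. If some $a_{ij}=0$, the bound is trivial. Otherwise the two laws have densities $f,g$. Writing $|f-g|=|\sqrt f-\sqrt g|(\sqrt f+\sqrt g)$ and using Cauchy--Schwarz gives $\dtv^2\le1-(\int\sqrt{fg})^2$. The integral factors over the entries, and entry $(i,j)$ contributes $2\sqrt{a_{ij}b_{ij}}/(a_{ij}+b_{ij})=\sqrt{1-x_{ij}}$. Thus $\dtv^2\le1-\prod(1-x_{ij})\le\sum x_{ij}$.
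\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:even}]
Let $k=K/2$ and $\alpha=k/M\le1/2$. Split $U_{NK}=(A\;\;B)$ into two $N\times k$ blocks, and put $P=AA^\dagger$ and $S=P/\alpha$.

\smallskip
\emph{Step 1: polarization.} The unitary matrix
\[
J=\frac1{\sqrt2}\begin{pmatrix}1&i\\1&-i\end{pmatrix}\qquad\text{satisfies}\qquad JJ^T=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
where each entry stands for a $k\times k$ scalar block. Since $U_{NK}\eqd U_{NK}J$,
\begin{equation}\label{eqn:polar}
U_{NK}U_{NK}^T\eqd AB^T+BA^T=\sqrt2\,\sym(BA^T).
\end{equation}
By Lemma~\ref{lem:haar}, we may take $B=(I-P)^{1/2}W_{Nk}$, with $W\sim\Haar_{M-k}$ independent of $A$. Given $A$, write $A=P^{1/2}(I\;\;0)\,\Xi$ with $\Xi$ a $k\times k$ unitary. As $W_{Nk}\Xi^T\eqd W_{Nk}$, the conditional law of $W_{Nk}A^T$ is that of $W_{NN}(P^{1/2})^T$. Since $M/\sqrt k=\sqrt{M-k}/\sqrt{\alpha(1-\alpha)}$, we obtain
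\[
Z\eqd\frac{1}{\sqrt{1-\alpha}}\sym\Bigl((I-\alpha S)^{1/2}\,\sqrt{M-k}\,W_{NN}\,(S^{1/2})^T\Bigr).
\]
Replace the Haar corner by a Gaussian matrix, and set
\[
Z_1:=\frac{1}{\sqrt{1-\alpha}}\sym\bigl((I-\alpha S)^{1/2}\,G\,(S^{1/2})^T\bigr).
\]
Because $M-k\ge k\ge4N$, Lemma~\ref{lem:corner} and data processing give
\begin{equation}\label{eqn:step1}
\dtv(Z,Z_1)\le\sqrt2N^2/k .
\end{equation}

\smallskip
\emph{Step 2: removing the quadratic term.} Let $\theta=\alpha/(1-\alpha)\in(0,1]$, let $G'$ be an independent copy of $G$, and define
\begin{equation}\label{eqn:Z2}
Z_2:=\sym\bigl(\sqrt{1-\theta}\,S^{1/2}G+\sqrt\theta\,G'\bigr).
\end{equation}
Condition on $S=V\diag(s_1,\dots,s_N)V^\dagger$, where $V$ is unitary and $0\le s_i\le1/\alpha$. The matrices $V^\dagger G\bar V$ and $V^\dagger G'\bar V$ are again independent copies of $G$. Therefore $V^\dagger Z_1\bar V$ and $V^\dagger Z_2\bar V$ have the conditional laws of $\Gb_a$ and $\Gb_b$ respectively, where
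\[
a_{ij}=\frac{s_i(1-\alpha s_j)+s_j(1-\alpha s_i)}{2(1-\alpha)}=(1+\theta)\frac{s_i+s_j}{2}-\theta s_is_j,
\qquad
b_{ij}=(1-\theta)\frac{s_i+s_j}{2}+\theta .
\]
It follows that
\begin{equation}\label{eqn:key}
b_{ij}-a_{ij}=\theta(s_i-1)(s_j-1)\qquad\text{and}\qquad a_{ij}+b_{ij}\ge b_{ij}\ge\theta .
\end{equation}
By Lemma~\ref{lem:var}, the conditional TVD is at most
\[
\Bigl(\sum_{i\le j}(s_i-1)^2(s_j-1)^2\Bigr)^{1/2}\le\|S-I\|_\hs^2 .
\]
This holds for every value of $S$. Averaging and using Lemma~\ref{lem:gram}(i), we get
\begin{equation}\label{eqn:step2}
\dtv(Z_1,Z_2)\le N^2/k .
\end{equation}

\smallskip
\emph{Step 3: data processing.} If $S^{1/2}G$ is replaced by $G$ in \eqref{eqn:Z2}, the result has law $\gsym$, since $\sqrt{1-\theta}\,G+\sqrt\theta\,G'\eqd G$. So Lemma~\ref{lem:gram}(ii) gives
\begin{equation}\label{eqn:step3}
\dtv(Z_2,\Gb)\le\dtv(S^{1/2}G,G)\le\sqrt2N^2(1/k+1/M).
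\end{equation}
Adding \eqref{eqn:step1}, \eqref{eqn:step2}, and \eqref{eqn:step3}, and using $M\ge K=2k$, we conclude that
\[
\dtv(Z,\Gb)\le(2+5\sqrt2)N^2/K\le10N^2/K.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}\label{subsec:corner}

Put $n=N+L$, and let $\ell_{ij}=i+j-1$ for $1\le i\le N$ and $1\le j\le L$. These $NL$ numbers are smaller than $n$, and their average is $n/2$. Let $D_j=\det(I-U_{Nj}U_{Nj}^\dagger)$, with $D_0=1$.

By Lemma~\ref{lem:haar}, given the earlier columns, column $j$ of $U_{NL}$ is distributed as
\[
(I-U_{N,j-1}U_{N,j-1}^\dagger)^{1/2}u_j ,
\]
where $u_j$ consists of the first $N$ coordinates of a uniform unit vector in $\C^{m-j+1}$. The law of $u_j$ is rotation invariant, and $1-\|u_j\|^2\sim\Beta(m-j+1-N,N)$. The usual formulas for the beta distribution show that $u_j$ has density
\[
c_j(1-\|u\|^2)^{m-N-j}\quad\text{on }\|u\|<1,\qquad c_j=\pi^{-N}\prod_{i=1}^N(m-\ell_{ij}),
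\]
and that $\E\log(1-\|u_j\|^2)=-\sum_{i=1}^N(m-\ell_{ij})^{-1}$.

We have $D_j=D_{j-1}(1-\|u_j\|^2)>0$ almost surely, and the linear map from $u_j$ to column $j$ has real Jacobian $D_{j-1}$. So the conditional density of column $j$ is $c_jD_j^{m-N-j}/D_{j-1}^{m-N-j+1}$. The product over $j$ telescopes, and on its support the density of $U_{NL}$ is
\[
f=\pi^{-NL}D_L^{m-n}\prod_{i,j}(m-\ell_{ij}),\qquad\text{with}\qquad\E\log D_L=-\sum_{i,j}\frac1{m-\ell_{ij}}.
\]
The density of $G_{NL}/\sqrt m$ is $g(Y)=(m/\pi)^{NL}e^{-m\|Y\|_\hs^2}$, and $m\,\E\|U_{NL}\|_\hs^2=NL$. Hence
\begin{align*}
\dkl(f\|g)&=\sum_{i,j}\Bigl[\log\Bigl(1-\frac{\ell_{ij}}m\Bigr)+1-\frac{m-n}{m-\ell_{ij}}\Bigr]\\
&\le\sum_{i,j}\Bigl[-\frac{\ell_{ij}}{m}+\frac{n-\ell_{ij}}{m-n}\Bigr]
=\frac{NLn}{2}\Bigl(\frac1{m-n}-\frac1m\Bigr)\le\frac{NLn^2}{m^2},
\end{align*}
where the last step uses $m\ge2n$. Pinsker's inequality finishes the proof. \qed

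\section{Proof of Theorem~\ref{thm:hiding}}\label{sec:odd}

The second inequality in \eqref{eqn:main} follows from $\min\{1,y\}\le\sqrt y$. For the first, we may assume $K\ge15N^2$, so that $K-1\ge8N$. Proposition~\ref{prop:even} covers even $K$, so let $K$ be odd.

Let $x\in\C^N$ be the first column of $U_{NK}$. Then $\rho:=\|x\|^2\sim\Beta(N,M-N)$, so
\[
\E\rho=\frac NM,\qquad\E\rho^2=\frac{N(N+1)}{M(M+1)}\le\frac{2N^2}{M^2}.
\]
Lemma~\ref{lem:haar} with $A=x$ gives
\[
Z\eqd H+\sqrt c\,RZ'R^T,\qquad H=\frac{M}{\sqrt K}xx^T,\quad R=(I-xx^\dagger)^{1/2},\quad c=\frac{1-1/K}{(1-1/M)^2}.
\]
Here $Z'$ is independent of $x$ and is defined like $Z$, with $(K-1,M-1)$ in place of $(K,M)$. We reach $\Gb$ by four successive changes.

\begin{enumerate}[1.,leftmargin=*]
\item \emph{Replace $Z'$ by $\Gb$.} By Proposition~\ref{prop:even} and data processing, the cost in TVD is at most $10N^2/(K-1)\le11N^2/K$.

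\item \emph{Replace $c$ by $1$.} Both $c$ and $1/c$ are at least $1-1/K$, so $|c-1|/(c+1)\le1/K$. By Lemma~\ref{lem:var}, the cost is at most $\dtv(\sqrt c\,\Gb,\Gb)\le N/K$.

\item \emph{Replace $R$ by $I$.} Condition on $x$, so that the shift $H$ does not affect the distance. Write $R=V\diag(\sqrt{1-\rho},1,\dots,1)V^\dagger$ with $V$ unitary. The map $Y\mapsto V^\dagger Y\bar V$ preserves the law of $\Gb$. It takes the law of $R\Gb R^T$ to that of $\Gb_a$, where $a_{11}=(1-\rho)^2$, $a_{1j}=a_{j1}=1-\rho$ for $j>1$, and $a_{ij}=1$ otherwise. Lemma~\ref{lem:var} bounds the conditional TVD by
\[
\sqrt{4\rho^2+(N-1)\rho^2}\le2N\rho .
\]
The cost is therefore at most $2N\,\E\rho\le2N^2/K$.

\item \emph{Replace $H+\Gb$ by $\Gb$.} Since $x\eqd ix$, we have $H\eqd\sigma H$ for an independent uniform sign $\sigma$. Given $x$, the density of $\sigma H+\Gb$ with respect to the law of $\Gb$ is
\[
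h(Y)=e^{-\|H\|_\hs^2/2}\cosh\bigl(\operatorname{Re}\Tr(H^\dagger Y)\bigr)\ge1-\tfrac12\|H\|_\hs^2 .
\]
The conditional TVD is the integral of $(1-h)_+$ against the law of $\Gb$, so it is at most $\frac12\|H\|_\hs^2=M^2\rho^2/(2K)$. Averaging over $x$, the cost is at most $N^2/K$.
\end{enumerate}
The four costs add up to at most $15N^2/K$. \qed

\section{Proof of Theorem~\ref{thm:ggt}}\label{sec:ggt}

Let $M\ge4K$. Lemma~\ref{lem:corner} with $L=K\ge N$, followed by the map $Y\mapsto YY^T/\sqrt K$, gives
\begin{equation}\label{eqn:sparse}
\dtv\bigl(Z,G_{NK}G_{NK}^T/\sqrt K\bigr)\le\frac{\sqrt{2NK^3}}{M}.
\end{equation}
Part (i) follows by combining \eqref{eqn:sparse} with Theorem~\ref{thm:hiding} and letting $M\to\infty$ with $N,K$ fixed.

For part (ii) we may assume $\delta\le1/30$. If $K\ge N^2/\delta$, then Theorem~\ref{thm:hiding} and part (i) bound the distance by $30N^2/K\le30\delta$. If $K<N^2/\delta$, then $M\ge N^4/\delta^3\ge4K$, and \eqref{eqn:sparse} bounds the distance by $\sqrt2\,N^{-1/2}\delta^{3/2}\le30\delta$. \qed

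\begin{thebibliography}{SGGM26}

\bibitem[AA13]{aa}
S.~Aaronson and A.~Arkhipov, \emph{The computational complexity of linear optics}, Theory Comput. \textbf{9} (2013), 143--252.

\bibitem[D+22]{deshpande}
A.~Deshpande et al., \emph{Quantum computational advantage via high-dimensional Gaussian boson sampling}, Sci. Adv. \textbf{8} (2022), eabi7894.

\bibitem[G+22]{grier}
D.~Grier, D.~J.~Brod, J.~M.~Arrazola, M.~B.~de Andrade Alonso, and N.~Quesada, \emph{The complexity of bipartite Gaussian boson sampling}, Quantum \textbf{6} (2022), 863.

\bibitem[H+17]{hamilton}
C.~S.~Hamilton, R.~Kruse, L.~Sansoni, S.~Barkhofen, C.~Silberhorn, and I.~Jex, \emph{Gaussian boson sampling}, Phys. Rev. Lett. \textbf{119} (2017), 170501.

\bibitem[JM17]{jiangma}
T.~Jiang and Y.~Ma, \emph{Distances between random orthogonal matrices and independent normals}, arXiv:1704.05205.

\bibitem[LW21]{liwoodruff}
Y.~Li and D.~P.~Woodruff, \emph{The product of Gaussian matrices is close to Gaussian}, arXiv:2108.09887.

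\bibitem[SGGM26]{sggm}
L.~Shou, A.~V.~Gorshkov, V.~Galitski, and S.~H.~Miller, \emph{Proof of the hiding conjecture for Gaussian boson sampling with an arbitrary number of squeezed input modes}, arXiv:2608.19314.

\bibitem[SMG25]{smg}
L.~Shou, S.~H.~Miller, and V.~Galitski, \emph{Proof of hiding conjecture in Gaussian boson sampling}, arXiv:2508.00983.

\bibitem[Zha26]{zhao}
H.~Zhao, \emph{Uniform hiding and two routes to relative accuracy in Gaussian boson sampling}, arXiv:2609.01008.

\end{thebibliography}

\end{document}
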